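\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\qed}{\hbox{\rule{6pt}{6pt}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Best possible refinements by weighted geometric means\\ of bounds on Tsallis relative operator entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} Furuichi determined the order among the bounds of Zou and of Furuichi, Yanagi and Kuriyama for Tsallis relative operator entropy $T_r(A|B)$. For $0<r<1$, we refine all these bounds by linear combinations of weighted geometric means, indexed by an arbitrary finite set $\Lambda\subset(0,1)\setminus\{r\}$. We study the best factor by which this reduces the errors, uniformly in $A$ and $B$. We determine the factor up to constants depending only on $r$, and we find its exact asymptotics as $\sum_{s\in\Lambda}\sin\pi s\to\infty$. If $r$ is not a dyadic rational, then $n$ dyadic weights give a factor of at most $2^{-n^2/2+O(n)}$, and for large $n$ an upper bound of this accuracy comes from a Kubo--Ando mean.

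\section{Introduction}
Let $A$ and $B$ be invertible positive operators on a Hilbert space. For $s\in\R$ put $A\natural_sB\equiv A^{1/2}(A^{-1/2}BA^{-1/2})^sA^{1/2}$. For $s\in[0,1]$ this is the weighted geometric mean $A\sharp_sB$. Tsallis relative operator entropy \cite{YKF} is
$$
T_r(A|B)\equiv\frac{A\sharp_rB-A}{r},\qquad r\in(0,1],
$$
and its limit as $r\to0$ is the relative operator entropy of Fujii and Kamei \cite{FK}. For $a>0$ and $t\in[0,1]$, put $d\equiv r(ta^r+1-t)$,
$$
c_1\equiv\frac{ra^{r-1}}{d},\qquad c_2\equiv\frac{t(a^r-1)}{d},\qquad c_3\equiv\frac{ra^r+(t-1)(a^r-1)}{d},
$$
and
$$
L_t\equiv c_3A\sharp_rB-c_1A\natural_{r-1}B-c_2A,\qquad U_t\equiv c_1B+c_2A\sharp_rB-c_3A.
$$
The inequalities $L_t\le T_r(A|B)\le U_t$ were proved in \cite{FYK} for $t=1$ and by Zou \cite{Zou} in general. Furuichi compared them as follows.

\begin{The}{\bf (\cite{Fur})}\label{old}
Let $r\in(0,1]$ and $t\in[0,1]$.
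\begin{itemize}
\item[(i)] If $0<a\le1$, then $L_1\le L_t\le T_r(A|B)\le U_t\le U_1$.
\item[(ii)] If $a\ge1$, then $L_t\le L_1\le T_r(A|B)\le U_1\le U_t$.
\end{itemize}
\end{The}

These are equalities when $r=1$, so we assume $0<r<1$ from now on. Sharper bounds under the condition $A\le B$ or $B\le A$ were later derived from the Hermite--Hadamard inequality \cite{MFM}. Without such a condition, improving Theorem \ref{old} amounts to refining Young's inequality $g_r(x)\ge0$ (see (\ref{identity}) below), where
$$
g_z(x)\equiv1-z+zx-x^z,\qquad x>0,\ z\in\mathbb{C}.
$$
Refinements by one further mean were given in \cite{KM,AFK}. Sababheh and Choi \cite{SC} found a refinement with $n$ terms, which is linear interpolation between dyadic weights; see also \cite{CKP}. For $r=1/3$, it reduces the error by a factor no better than $4^{-n}$. Faust and Fawzi \cite[Theorem 3]{FF} approximated $g_r$ on $(0,\infty)$ by $n$ operator convex rational terms, with relative error $O(e^{-2\pi\sqrt{r(1-r)n}})$.

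In this paper we allow any finite set $\Lambda\subset(0,1)\setminus\{r\}$ of further weights and any real coefficients. Theorem \ref{main} gives explicit bounds that keep the order in Theorem \ref{old} and multiply all its errors by at most $16\beta$, where
$$
\beta\equiv\prod_{s\in\Lambda}\frac{\sin\frac\pi2|r-s|}{\sin\frac\pi2(r+s)}.
$$
Put $\sigma\equiv\sum_{s\in\Lambda}\sin\pi s$. Theorem \ref{sharp} shows that the best factor is $\beta/\sqrt{1+\sigma}$ up to constants depending only on $r$, and gives its exact asymptotics as $\sigma\to\infty$. Corollary \ref{dyadic} treats the $n$ weights obtained by bisection toward a non-dyadic $r$, which are the weights used in \cite{SC}. Here the factor is at most $2^{-n^2/2+O(n)}$, and for large $n$ the optimal order is attained by an operator convex refinement.

Several ingredients are known. Blaschke products such as $\beta$ are classical in M\"untz approximation, through the $L^2$ formula of Sz\'asz and the uniform estimate of von Golitschek; see \cite{Alm}. Our coefficients are a weighted form of Walsh's rational interpolation \cite{Wal}. Szehr and Zarouf \cite{SZ} gained a factor $\sqrt n$ for the $n$-th power of one Blaschke factor by using a multiplier that vanishes at the degenerate stationary points, and we borrow this idea. The use of an outer function to level the error goes back to Bernstein and Szeg\H{o}. For the logarithm on a compact interval, errors of the form $e^{-cn^2}$ were obtained from repeated square roots in \cite{Car,FSP}. Our optimality statements concern linear combinations of weighted geometric means; they do not cover nested iterations such as the arithmetic--geometric mean.

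\section{Main results}
We fix $r\in(0,1)$, and $\Lambda$ denotes a nonempty finite subset of $(0,1)\setminus\{r\}$. For $p(x)=\sum_{s\in\Lambda\cup\{0,1\}}p_sx^s$ with real coefficients, we define
$$
L_t^p\equiv L_t+\frac1d\sum_sp_sa^{r-s}A\natural_{r-s}B,\qquad
U_t^p\equiv U_t-\frac1d\sum_sp_sa^{r-s}A\sharp_sB.
$$
We call $p$ an {\it $\eps$-refinement} if, for all $A,B,a,t$,
\begin{equation}\label{ref}
\begin{aligned}
0&\le U_t^p-T_r(A|B)\le\eps\,\{U_t-T_r(A|B)\},\\
0&\le T_r(A|B)-L_t^p\le\eps\,\{T_r(A|B)-L_t\}.
\end{aligned}
\end{equation}
The infimum of all $\eps$ for which an $\eps$-refinement exists is denoted by $\eps_r(\Lambda)$. We also put
$$
b_s(z)\equiv\frac{\sin\frac\pi2(z-s)}{\sin\frac\pi2(z+s)},\qquad \Theta(z)\equiv\prod_{s\in\Lambda}b_s(z),
$$
so that $\beta=|\Theta(r)|$.

\begin{The}\label{main}
The function $p=(1+8\beta)^{-1}\sum_{s\in\Lambda}\gamma_sg_s$, where
$$
\gamma_s=\frac{4r(1-r)\sin\pi r\,\sin\pi s}{(r+s)(2-r-s)\sin^2\frac\pi2(r+s)}\prod_{s'\in\Lambda\setminus\{s\}}\frac{b_{s'}(r)}{b_{s'}(s)},
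$$
satisfies (\ref{ref}) with $\eps=16\beta/(1+8\beta)$. In particular, $L_t\le L_t^p$ and $U_t^p\le U_t$ when $\beta\le1/8$. Moreover, this $p$ and every other $\eps$-refinement have the following properties.
\begin{itemize}
\item[(i)] If $0<a\le1$, then $L_1^p\le L_t^p\le T_r(A|B)\le U_t^p\le U_1^p$.
\item[(ii)] If $a\ge1$, then $L_t^p\le L_1^p\le T_r(A|B)\le U_1^p\le U_t^p$.
\end{itemize}
\end{The}

{\it Proof:}
For the scalars $A=1$ and $B=x$, substituting $c_1,c_2,c_3$ gives
\begin{equation}\label{identity}
U_t^p-T_r(1|x)=\frac{a^r}{d}(g_r-p)\Big(\frac xa\Big),\qquad
T_r(1|x)-L_t^p=\frac{(ax)^r}{d}(g_r-p)\Big(\frac1{ax}\Big)
\end{equation}
for any $p$, including $p=0$. By the functional calculus for $A^{-1/2}BA^{-1/2}$, either line of (\ref{ref}), for any one pair $(a,t)$ and all $A,B$, is equivalent to
\begin{equation}\label{scalar}
0\le g_r(x)-p(x)\le\eps\,g_r(x)\qquad(x>0).
\end{equation}
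The right hand sides in (\ref{identity}) depend on $t$ only through $d$, which is nonincreasing in $t$ for $a\le1$ and nondecreasing for $a\ge1$. This proves (i) and (ii). It remains to show that
\begin{equation}\label{eight}
\Big|g_r-\sum_{s\in\Lambda}\gamma_sg_s\Big|\le8\beta\,g_r.
\end{equation}

Let $\Omega\equiv\{z:0<\re z<1\}$, and write $y=\operatorname{Im}z$. For $0<s<1$, the function $b_s$ maps $\Omega$ conformally onto the unit disc. We have $|b_s|=1$ on $\partial\Omega$, $|b_s|\to1$ as $|y|\to\infty$, and
\begin{equation}\label{deriv}
b_s'(z)=\frac{\pi\sin\pi s}{2\sin^2\frac\pi2(z+s)},\qquad
\frac{b_s'(z)}{b_s(z)}=\frac{\pi\sin\pi s}{\cos\pi s-\cos\pi z}.
\end{equation}
The function $P\equiv|b_r'|/(2\pi)$ on $\partial\Omega$ is the density of harmonic measure at $r$. The line $\re z=j$ has mass $\alpha_j$, where $\alpha_0\equiv1-r$ and $\alpha_1\equiv r$.

For a function $H$ analytic near $\overline\Omega$ and positive on $(0,1)$, put
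$$
\gamma_s^H\equiv\frac{H(s)\sin\pi s}{H(r)\sin\pi r}\prod_{s'\in\Lambda\setminus\{s\}}\frac{b_{s'}(r)}{b_{s'}(s)},\qquad p^H\equiv\sum_{s\in\Lambda}\gamma_s^Hg_s.
$$
If $\varphi$ is entire and $H\varphi=O(y^{-2})$ as $|y|\to\infty$ in $\overline\Omega$, then the residue theorem and $b_r(s)=-b_s(r)$ give
\begin{equation}\label{residue}
\varphi(r)-\sum_{s\in\Lambda}\gamma_s^H\varphi(s)=\frac{b_r'(r)\Theta(r)}{H(r)}\cdot\frac1{2\pi i}\int_{\partial\Omega}\frac{H(z)\varphi(z)}{b_r(z)\Theta(z)}\,dz.
\end{equation}
We take $\varphi(z)=g_z(x)$ and $H=\nu b_r'$, where $\nu(z)\equiv\frac{4r(1-r)}{(z+r)(2-r-z)}$. Then $\gamma_s^H=\gamma_s$, and the right hand side of (\ref{residue}) is at most $\beta\int_{\partial\Omega}|\nu(z)g_z(x)|P(z)|dz|$ in modulus. So it suffices to prove that $|\nu(z)g_z(x)|\le8g_r(x)$ on $\partial\Omega$.

Since $g_z(x)=xg_{1-z}(1/x)$, and $\nu$ is unchanged when $(z,r)$ is replaced by $(1-z,1-r)$, we may assume $z=iy$. For $\tau>0$, put $\xi=r|\log\tau|$ and $\lambda=|y|/r$. Then
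$$
|\tau^{iy}-1|\le\min\{2,\lambda\xi\}\le2\sqrt{1+\lambda^2}\,\frac{\xi}{\sqrt{4+\xi^2}}\le\frac{2|z+r|}{r}\,|\tau^r-1|,
$$
because $\xi/\sqrt{4+\xi^2}\le\tanh(\xi/2)\le1-e^{-\xi}\le|\tau^r-1|$. We insert this in the identity
$$
g_z(x)=(1-z)\,x\int_1^x(\tau^z-1)\tau^{-2}d\tau.
$$
As $\tau^r-1$ has constant sign between $1$ and $x$, we get $|g_z(x)|\le\frac{2|1-z||z+r|}{r(1-r)}g_r(x)$. Since $|1-z|\le|2-r-z|$, this proves (\ref{eight}).

\hfill\qed

\begin{Rem}
Theorem \ref{old} is the case $p=0$, $\eps=1$ of (i) and (ii). Nothing is lost by our restriction on $\Lambda$: by (\ref{scalar}), exponents outside $[0,1]$ cannot occur in $p$, and the exponent $r$ would allow the tautology $p=g_r$. Like $L_t$, the bound $L_t^p$ contains $A\sharp_rB$. However, if $\eps<1$, then (\ref{ref}) also gives
\begin{equation}\label{enclosure}
\frac{U_0^p-\eps U_0}{1-\eps}\le T_r(A|B)\le U_0^p,
\end{equation}
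and these two bounds involve only $A$, $B$ and $A\sharp_sB$ for $s\in\Lambda$.
\end{Rem}

To determine $\eps_r(\Lambda)$ we need some notation and three lemmas. Below, $c$ and $C$ are positive constants that may depend on $r$ and on fixed auxiliary data, but not on $\Lambda$.

For a probability measure $\mu$ on $[0,1]$, $j\in\{0,1\}$ and $y\ne0$, put
$$
V_j^\mu(y)\equiv\int\frac{\pi\,d\mu(s)}{\cos\pi s-(-1)^j\cosh\pi y},\qquad W^\mu(j+iy)\equiv|(V_j^\mu)'(y)|.
$$
The functions $V_0^\mu<0$ and $V_1^\mu>0$ are even, and their moduli decrease strictly to $0$ on $(0,\infty)$. We have
\begin{equation}\label{VW}
|V_j^\mu(y)|\le\frac2{\pi y^2},\qquad
\frac{\pi^2|\sinh\pi y|}{(\cosh\pi y+1)^2}\le W^\mu(j+iy)\le\frac{\pi^2|\sinh\pi y|}{(\cosh\pi y-1)^2}.
\end{equation}
Let $\mu_\Lambda\equiv\sigma^{-1}\sum_{s\in\Lambda}(\sin\pi s)\delta_s$. By (\ref{deriv}),
\begin{equation}\label{phase}
\Theta(j+iy)=e^{i\sigma\phi_j(y)},\qquad \phi_j'=V_j^{\mu_\Lambda}.
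\end{equation}
We call a sequence of sets $\Lambda^{(n)}$ {\it regular with limit $\mu$} if their sums $\sigma_n$ tend to $\infty$ and their measures $\mu_n$ tend weakly to $\mu$. In this case $V_j^{\mu_n}\to V_j^\mu$ with all derivatives, locally uniformly on $y\ne0$.

\begin{Lem}\label{osc}
Let $h$ be smooth on $\R$, with $h(-y)=\overline{h(y)}$, $h(0)=h'(0)=0$ and $|h|+|h'|=O(e^{-cy^2})$. For $j\in\{0,1\}$, consider the real function
$$
I(u)=I_j[h](u)\equiv\frac1{2\pi}\int_\R h(y)\Theta(j+iy)e^{-iuy}dy.
$$
\begin{itemize}
\item[(i)] We have
$$
\|I\|_\infty\le\frac{C}{\sqrt{1+\sigma}},\quad\|I\|_2\le C,\quad\|uI\|_2\le C(1+\sigma),\quad\|I\|_1\le C\sqrt{1+\sigma}.
$$
\item[(ii)] Take a regular sequence with limit $\mu$, and let $u_n/\sigma_n\to v\in[-\infty,\infty]$. If $v=V_j^\mu(\eta)$ for some $\eta>0$, then there are real $\theta_n$ such that, for every fixed $w\in\R$,
$$
\sqrt{\sigma_n}\,I(u_n+w)=\sqrt{\frac2\pi}\,\frac{|h(\eta)|}{\sqrt{W^\mu(j+i\eta)}}\cos(\eta w+\theta_n)+o(1).
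$$
For all other $v$, the left hand side tends to $0$.
\end{itemize}
\end{Lem}

{\it Proof:}
By symmetry, $I$ is $1/\pi$ times the real part of the integral over $(0,\infty)$. Van der Corput's lemma \cite[Chapter VIII, \S1]{Ste} states that
$$
\Big|\int_Jhe^{i\phi}dy\Big|\le8\lambda^{-1/2}\Big(\max_J|h|+\int_J|h'|\,dy\Big)
$$
if $\phi$ is real and smooth and $|\phi''|\ge\lambda>0$ on the interval $J$. By (\ref{VW}) and (\ref{phase}), the intervals $[2^{-k},2^{1-k}]$ and $[k,k+1]$, $k\ge1$, therefore contribute at most
\begin{equation}\label{pieces}
C\sigma^{-1/2}2^{-k/2}\qquad\mbox{and}\qquad C\sigma^{-1/2}e^{\pi k/2-ck^2},
\end{equation}
uniformly in $u$. Summing, and using the trivial bound $|I|\le C$ when $\sigma\le1$, we get the first estimate in (i). The next two follow from Plancherel's theorem, since $\|hV_j^{\mu_\Lambda}\|_2\le C$ by (\ref{VW}). The last follows from them by the Cauchy--Schwarz inequality on $|u|\le1+\sigma$ and on its complement.

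By (\ref{pieces}), it is enough in (ii) to treat the integral over $J=[2^{-k},k]$ for each fixed large $k$. We regard $h(y)e^{-iwy}$ as the amplitude and $\sigma_n\phi_j(y)-u_ny$ as the phase. If $v$ is not a value of $V_j^\mu$ on $(0,\infty)$, then for large $n$ the derivative of the phase has modulus at least $c\sigma_n$ on $J$. Integration by parts gives $O(1/\sigma_n)$.

If $v=V_j^\mu(\eta)$, then for large $n$ there is exactly one positive stationary point $\eta_n$, and $\eta_n\to\eta$. After division by $\sigma_n$, the derivatives of the phase are bounded on $J$ and the second one is bounded away from $0$, uniformly in $n$. So the stationary phase formula \cite[Theorem 7.7.5]{Hor} applies near $\eta$, and integration by parts applies on the rest of $J$. The integral over $J$ is
$$
\sqrt{\frac{2\pi}{\sigma_nW^{\mu_n}(j+i\eta_n)}}\;h(\eta_n)e^{-iw\eta_n}e^{i(\sigma_n\phi_j(\eta_n)-u_n\eta_n\pm\pi/4)}+O(1/\sigma_n).
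$$
The last exponential depends on neither $w$ nor $k$, and (ii) follows.

\hfill\qed

For a positive function $q$ on $\partial\Omega\setminus\{0,1\}$, we define its geometric mean by
$$
\G(q)\equiv\exp\int_{\partial\Omega}\log q(z)\,P(z)|dz|.
$$
Let $\mathcal H$ be the class of functions $H$ that are analytic near $\overline\Omega$, are positive on $(0,1)$, vanish at least twice at $0$ and at $1$, and satisfy $|H|+|H'|=O(e^{-cy^2})$ on $\overline\Omega$ for some $c>0$. An example is $H_*(z)\equiv z^2(1-z)^2e^{z^2}$.

\begin{Lem}\label{outer}
Let $q>0$ be continuous on $\partial\Omega\setminus\{0,1\}$, with $q(\bar z)=q(z)$ and $|\log q(z)|\le C_0(1+|y|+|\log|y||)$. Then
$$
\sup\{H(r):H\in\mathcal H,\ |H|\le q\mbox{ on }\partial\Omega\setminus\{0,1\}\}\ge\G(q).
$$
\end{Lem}

{\it Proof:}
Fix an integer $k>C_0+2$. For $\lambda>0$, put
$$
H_\lambda(z)\equiv e^{\lambda z(z-1)}\left(\frac{z(1-z)}{(z+\lambda)(1+\lambda-z)}\right)^k.
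$$
Then $H_\lambda\in\mathcal H$, $|H_\lambda|\le1$ on $\partial\Omega$, and $H_\lambda(r)\to1$ as $\lambda\to0$. The function $\log(q/|H_\lambda|)$ is at least $\log q$, and it tends to $+\infty$ as $y\to0$ and as $|y|\to\infty$. Hence its minimum with a constant $M$, transferred by $b_r$, is a continuous function on the unit circle which is invariant under conjugation.

Let $\delta>0$. For large $M$, the mean of this function exceeds $\log\G(q)-\delta$. By the Weierstrass theorem there is a real polynomial $Q$ such that $\re Q$ lies below this function on the circle and $Q(0)\ge\log\G(q)-2\delta$. Then $H=H_\lambda e^{Q\circ b_r}$ belongs to $\mathcal H$, and it satisfies $|H|\le q$ and $H(r)\ge H_\lambda(r)e^{-2\delta}\G(q)$. Now let $\delta,\lambda\to0$.

\hfill\qed

We write $\hat f(y)\equiv\int f(u)e^{iuy}du$, and we call the support of the distribution $\hat f$ the spectrum of $f$.

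\begin{Lem}\label{half}
Let $\rho\in L^\infty(\R)$ have spectrum in $[-\eta,\eta]$. Let $\Phi\ge0$ be a Schwartz function with integral $1$ and spectrum in $(-\eta,\eta)$. Then, for every real $\theta$,
$$
\Big|\int\rho(w)\Phi(w)\cos(\eta w+\theta)\,dw\Big|\le\frac12\|\rho\|_\infty.
$$
\end{Lem}

{\it Proof:}
The function $\rho$ is smooth with bounded derivatives, so $\rho\Phi$ is a Schwartz function with spectrum in $(-2\eta,2\eta)$. With $w_k=(k\pi-\theta)/\eta$, the Poisson summation formula gives
$$
\frac\pi\eta\sum_{k\in\mathbb Z}(-1)^k\rho(w_k)\Phi(w_k)=2\int\rho(w)\Phi(w)\cos(\eta w+\theta)\,dw,\qquad\frac\pi\eta\sum_{k\in\mathbb Z}\Phi(w_k)=1.
$$
The claim follows from the triangle inequality.

\hfill\qed

\begin{The}\label{sharp}
Let $0<r<1$.
\begin{itemize}
\item[(i)] There are $c,C>0$, depending only on $r$, such that for every nonempty finite $\Lambda\subset(0,1)\setminus\{r\}$,
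$$
\frac{c\,\beta}{\sqrt{1+\sigma}}\le\eps_r(\Lambda)\le\frac{C\beta}{\sqrt{1+\sigma}}.
$$
The upper estimate is achieved by a positive multiple of $p^{H_*}$.
\item[(ii)] As $\sigma\to\infty$, uniformly over all such $\Lambda$,
$$
\eps_r(\Lambda)=(1+o(1))\sqrt{\frac8{\pi N}}\;\frac{\beta}{r^r(1-r)^{1-r}},
$$
where
$$
N\equiv\G\left(\sum_{s\in\Lambda}\frac{\sin\pi s}{\sin\pi r}\Big(\frac{\cos\pi z-\cos\pi r}{\cos\pi z-\cos\pi s}\Big)^2\right).
$$
\end{itemize}
\end{The}

{\it Proof:}
{\it Step 1: reductions.} Put $E(p)\equiv\sup_{x\ne1}|g_r(x)-p(x)|/g_r(x)$ and $E\equiv\min_pE(p)$. The minimum exists because the space of all $p$ is finite dimensional. We have $0<E\le1$, because this space contains $0$ and does not contain $g_r$.

By (\ref{scalar}), $p/(1+E(p))$ is an $\eps$-refinement with $\eps=2E(p)/(1+E(p))$ whenever $E(p)<\infty$. Conversely, if $p$ is an $\eps$-refinement with $\eps\le1$, then $E(2p/(2-\eps))\le\eps/(2-\eps)$. Hence
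\begin{equation}\label{epsE}
\eps_r(\Lambda)=\frac{2E}{1+E},
\end{equation}
and it suffices to prove (i) for $E$.

The Poisson formula for $\Omega$ holds for harmonic functions that are continuous and $O(1+|y|)$ on $\overline\Omega$. It gives $\G(|\sin\frac\pi2(z+r)|)=\sin\pi r$. Applying it to $\log|\sin\pi(\frac12+\lambda(z-\frac12))|$ and letting $\lambda\uparrow1$, we also get $\G(|\sin\pi z|)=\sin\pi r$. On $\partial\Omega$ we have
$$
|\cos\pi z-\cos\pi r|=2\,|\sin\tfrac\pi2(z+r)|^2,\qquad
W^\mu(z)=\pi^2|\sin\pi z|\int\frac{d\mu(s)}{(\cos\pi z-\cos\pi s)^2}.
$$
Since $b_r'(r)=\pi/(2\sin\pi r)$, it follows that
\begin{equation}\label{means}
\G(P)=\frac{b_r'(r)}{2\pi},\qquad\sigma\,\G(W^{\mu_\Lambda})=Nb_r'(r)^2,\qquad\G(W^{\delta_r})=\frac{b_r'(r)^2}{\sin\pi r}.
\end{equation}
By (\ref{VW}) and dominated convergence, $\G(W^\mu)$ is weakly continuous in $\mu$.

Every sequence of sets with $\sigma\to\infty$ has a regular subsequence. So for (ii) we fix a regular sequence with limit $\mu$. All limits in $\Lambda$ are taken along it, and we omit the index $n$. Put
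$$
q(j+iy)\equiv\alpha_j\sqrt{W^\mu(j+iy)},\qquad\mbox{so that}\qquad\G(q)=r^r(1-r)^{1-r}\sqrt{\G(W^\mu)}.
$$
By (\ref{VW}), Lemma \ref{outer} applies to $q$ and to $P/q$. By (\ref{epsE}) and (\ref{means}), part (ii) will follow from
\begin{equation}\label{goal}
\lim\frac{\sqrt\sigma\,E}{\beta}=\sqrt{\frac2\pi}\,\frac{b_r'(r)}{\G(q)}.
\end{equation}

{\it Step 2: upper estimates.} Let $H\in\mathcal H$. Put $h_j(y)=\overline{(H/b_r)(j+iy)}$ and $I_j=I_j[h_j]$. Since $I_j$ is real and $|\Theta|=1$ on $\partial\Omega$,
$$
R(u)\equiv\frac1{2\pi i}\int_{\partial\Omega}\frac{H(z)e^{zu}}{b_r(z)\Theta(z)}\,dz=e^uI_1(u)-I_0(u).
$$
Formula (\ref{residue}) with $\varphi(z)=g_z(e^u)$ reads
$$
(g_r-p^H)(e^u)=\frac{b_r'(r)\Theta(r)}{H(r)}\left\{R(0)+R'(0)(e^u-1)-R(u)\right\}.
$$
Fix $M\ge1$. On $|u|\le M$ we use Taylor's formula: the expression in braces has a double zero at $u=0$, and $g_r(e^u)/u^2$ is bounded below by a positive constant. On $|u|\ge M$ we use $\alpha_0+\alpha_1e^u\le\kappa_M\,g_r(e^u)$, where $\kappa_M\to1$ as $M\to\infty$. This gives
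\begin{equation}\label{upper}
E(p^H)\le\frac{b_r'(r)\beta}{H(r)}\left(\kappa_M\max_j\frac{\|I_j\|_\infty}{\alpha_j}+C_M\max_j\max_{0\le k\le2}\max_{|u|\le M}|I_j^{(k)}(u)|\right).
\end{equation}
Lemma \ref{osc} applies to $I_j^{(k)}=I_j[(-iy)^kh_j]$. Taking $H=H_*$ and $M=1$, we obtain the upper estimate in (i).

Now let $|H|\le q$. We apply Lemma \ref{osc}(ii) at points $u$ where the maxima in (\ref{upper}) are attained, passing to subsequences on which $u/\sigma$ converges in $[-\infty,\infty]$. It shows that $\limsup\sqrt\sigma\|I_j\|_\infty\le\alpha_j\sqrt{2/\pi}$. It also shows that the second term in parentheses is $o(\sigma^{-1/2})$, since $0$ is not a value of $V_j^\mu$. Letting $M\to\infty$ and then using Lemma \ref{outer}, we see that the upper limit in (\ref{goal}) is at most the right hand side.

{\it Step 3: the lower estimate in (i).} Take $p$ with $E(p)=E$, and put
$$
\rho(u)\equiv\frac{(p-g_r)(e^u)}{E},\qquad\rho_0\equiv\rho\,1_{\{u<0\}},\qquad\rho_1\equiv e^{-u}\rho\,1_{\{u\ge0\}}.
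$$
Since $g_r(x)\le1-r$ for $x\le1$ and $g_r(x)\le rx$ for $x\ge1$, we have $|\rho_j|\le\alpha_j$. For $H\in\mathcal H$, put
$$
f_j\equiv I_j[H(j+i\,\cdot)],\qquad\Psi_j(\ell)\equiv\int\rho_j(u+\ell)f_j(u)\,du.
$$
By Lemma \ref{osc}(i), $f_j\in L^1$ and $|\Psi_j|\le C\sqrt{1+\sigma}$. Shifting the line of integration, we get $f_1=e^uf_0$ and, by Fourier inversion,
$$
\int e^{su}f_0(u)\,du=H(s)\Theta(s)\qquad(0\le s\le1).
$$
This vanishes on $\Lambda\cup\{0,1\}$, and the coefficient of $e^{ru}$ in $\rho$ is $1/E$. Therefore
\begin{equation}\label{dual}
\Psi_0(\ell)+e^\ell\Psi_1(\ell)=\int\rho(u+\ell)f_0(u)\,du=\frac{H(r)\Theta(r)}{E}\,e^{r\ell}\qquad(\ell\in\R).
\end{equation}
For $\ell=0$ we obtain $H(r)\beta/E\le C\sqrt{1+\sigma}$, and the choice $H=H_*$ completes the proof of (i). Inserting this bound back into (\ref{dual}), we find for $\sigma\ge1$ that
\begin{equation}\label{decay}
|\Psi_0(\ell)|\le C\sqrt\sigma\min\{1,e^{r\ell}\},\qquad|\Psi_1(\ell)|\le C\sqrt\sigma\min\{1,e^{-(1-r)\ell}\}.
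\end{equation}

{\it Step 4: the local spectrum of the error.} Let $v=V_j^\mu(\eta)$ with $\eta>0$. We claim that every weak-$*$ limit point of $\rho_j(\sigma v+\cdot)$ in $L^\infty(\R)$ has spectrum in $[-\eta,\eta]$.

Let $\psi$ be such that $\hat\psi$ is smooth with compact support in $\{|y|>\eta\}$. We use Step 3 with $H=H_*$, which has no zero on $\partial\Omega\setminus\{0,1\}$, and put
$$
K(\ell)\equiv\frac1{2\pi}\int\frac{\hat\psi(y)}{H_*(j+iy)}\,e^{i\{(\sigma v-\ell)y-\sigma\phi_j(y)\}}dy.
$$
Then $|K|\le C$. Comparing Fourier transforms, we have $K*f_j=\psi(\cdot-\sigma v)$. Hence
\begin{equation}\label{test}
\int\rho_j(\sigma v+w)\psi(w)\,dw=\int K(\ell)\Psi_j(\ell)\,d\ell.
\end{equation}
Let $j=0$. Since $V_0^\mu(y)>v$ for $|y|>\eta$, there is $c>0$ such that eventually $v-\phi_0'\le-2c$ on the support of $\hat\psi$. For $\ell\ge-c\sigma$, the derivative of the phase in $K(\ell)$ thus has modulus at least $2c\sigma+\ell\ge c\sigma$, and the higher derivatives are $O(\sigma)$. Two integrations by parts give $|K(\ell)|\le C(2c\sigma+\ell)^{-2}$ for these $\ell$. By (\ref{decay}), the modulus of (\ref{test}) is at most
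$$
C\sqrt\sigma\left(\int_{-c\sigma}^\infty\frac{d\ell}{(2c\sigma+\ell)^2}+\int_{-\infty}^{-c\sigma}e^{r\ell}d\ell\right)\longrightarrow0.
$$
For $j=1$, we have $v-\phi_1'\ge2c$ and $|K(\ell)|\le C(2c\sigma-\ell)^{-2}$ for $\ell\le c\sigma$. The second estimate in (\ref{decay}) gives the same conclusion. This proves the claim.

{\it Step 5: the lower estimate in (ii).} We now use Step 3 with $H\in\mathcal H$ such that $|H|\le P/q$. Fix $\delta>0$ and a Schwartz function $\Phi\ge0$ with integral $1$ and spectrum in $(-\delta,\delta)$. By Fubini's theorem,
$$
\frac{\Psi_j(0)}{\sqrt\sigma}=\int_\R F_j(v)\,dv,\qquad F_j(v)\equiv\int\Phi(w)\rho_j(\sigma v+w)\sqrt\sigma f_j(\sigma v+w)\,dw.
$$
For $\sigma\ge1$, Lemma \ref{osc}(i) and Minkowski's inequality give $|F_j|\le C$ and
$$
\|vF_j\|_2\le\frac1\sigma\int\Phi(w)\,\|(u-w)f_j(u)\|_{L^2(du)}\,dw\le C.
$$
So the tails of $\int|F_j|$ are uniformly small, and Fatou's lemma on bounded intervals yields $\limsup\int|F_j|\le\int\limsup|F_j|$.

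We evaluate $F_j(v)$ by Lemma \ref{osc}(ii) and dominated convergence. It tends to $0$ unless $v=V_j^\mu(\eta)$ for some $\eta>0$. In that case,
$$
F_j(v)=\sqrt{\frac2\pi}\frac{|H(j+i\eta)|}{\sqrt{W^\mu(j+i\eta)}}\int\Phi(w)\rho_j(\sigma v+w)\cos(\eta w+\theta)\,dw+o(1),
$$
where $\theta$ depends on $v$ and $\Lambda$. The last integral has modulus at most $\alpha_j$. If $\eta\ge\delta$, the upper limit of its modulus is at most $\alpha_j/2$. Indeed, every subsequence has a further subsequence on which $e^{i\theta}$ converges and $\rho_j(\sigma v+\cdot)$ converges weak-$*$, and then Step 4 and Lemma \ref{half} apply.

We substitute $|dv|=W^\mu(j+i\eta)\,d\eta$ and let $\delta\to0$. By (\ref{dual}) with $\ell=0$,
$$
\limsup\frac{H(r)\beta}{\sqrt\sigma\,E}\le\frac12\sqrt{\frac2\pi}\sum_{j=0}^1\int_0^\infty(q|H|)(j+i\eta)\,d\eta\le\frac14\sqrt{\frac2\pi},
$$
since $q|H|\le P$ and the upper half of $\partial\Omega$ has harmonic measure $1/2$. By Lemma \ref{outer} and (\ref{means}), the supremum of the available values $H(r)$ is at least $b_r'(r)/(2\pi\G(q))$. Thus
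$$
\liminf\frac{\sqrt\sigma\,E}\beta\ge4\sqrt{\frac\pi2}\cdot\frac{b_r'(r)}{2\pi\G(q)}=\sqrt{\frac2\pi}\,\frac{b_r'(r)}{\G(q)}.
$$
Together with Step 2, this proves (\ref{goal}).

\hfill\qed

Since $(A\sharp_sB)\sharp_{1/2}(A\sharp_{s'}B)=A\sharp_{(s+s')/2}B$, the midpoint of two available weights costs one ordinary geometric mean. We say that $\Lambda$ is {\it generated by $n$ midpoints} if $\Lambda\cup\{0,1\}$ arises from $\{0,1\}$ by adjoining, at most $n$ times, the midpoint of two points already present. Bisection toward a non-dyadic $r$ gives such a set, namely
$$
\Lambda_n\equiv\{s_1,\dots,s_n\},\qquad s_k\equiv\frac{2\lfloor2^{k-1}r\rfloor+1}{2^k}.
$$

\begin{Cor}\label{dyadic}
Suppose that $r\in(0,1)$ is not a dyadic rational. Then the following hold, with $c,C>0$ depending only on $r$.
\begin{itemize}
\item[(i)] For every $n\ge1$, $\eps_r(\Lambda_n)\le16(\pi/\sin\pi r)^n\,2^{-n(n+1)/2}$. As $n\to\infty$,
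$$
\eps_r(\Lambda_n)=\frac{1+o(1)}{r^r(1-r)^{1-r}}\sqrt{\frac8{\pi n}}\;\prod_{k=1}^n\frac{\sin\frac\pi2|r-s_k|}{\sin\frac\pi2(r+s_k)}.
$$
\item[(ii)] Every $\Lambda$ generated by $n$ midpoints satisfies $\eps_r(\Lambda)\ge c\,\eps_r(\Lambda_n)$.
\item[(iii)] For all large $n$, there is an operator convex $\eps$-refinement $p$ for $\Lambda_n$ with $\eps\le C\eps_r(\Lambda_n)$, such that $1-r+rx-p(x)$ is the representing function of a Kubo--Ando mean $m_n$. For this $p$,
$$
U_0^p=\frac{a^r\,A\,m_n\,(B/a)-A}{r},
$$
and both bounds in (\ref{enclosure}) are jointly concave in $(A,B)$.
\end{itemize}
\end{Cor}

{\it Proof:}
(i) We have $|r-s_k|<2^{-k}$, and $\sin\frac\pi2(r+s_k)\ge\frac12\sin\pi r$ by concavity. Hence
\begin{equation}\label{betan}
\beta(\Lambda_n)\le(\pi/\sin\pi r)^n\,2^{-n(n+1)/2},
\end{equation}
and Theorem \ref{main} gives the first assertion. Since $s_k\to r$, the sequence $\Lambda_n$ is regular with limit $\delta_r$, and $\sigma/n\to\sin\pi r$. So $N/n\to1$ by (\ref{means}), and Theorem \ref{sharp}(ii) gives the second.

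(ii) Enlarging $\Lambda$ cannot increase $\eps_r(\Lambda)$, so we may adjoin midpoints until $\Lambda$ has exactly $n$ elements. Say that an odd multiple of $2^{-k}$ has level $k$. Each midpoint raises the largest level by at most one, so the levels occurring in $\Lambda$ are $1,\dots,k_0$ for some $k_0\le n$.

For $k\le k_0$, let $\tilde s_k$ be an element of $\Lambda$ of level $k$ nearest to $r$. Call the other elements $\tilde s_{k_0+1},\dots,\tilde s_n$. The only number of level $k$ at distance less than $2^{-k}$ from $r$ is $s_k$. So these other elements have distance at least $2^{-k_0}$ from $r$, and $|\tilde s_k-r|\ge|s_k-r|$ for all $k\le n$.

Let $s_k'$ be the point between $r$ and $\tilde s_k$ with $|s_k'-r|=|s_k-r|$. On $[0,1]$, the function $b_r$ is increasing, $b_r(r)=0$, and $\log b_r'$ is Lipschitz. By the mean value theorem,
$$
|b_r(\tilde s_k)|\ge|b_r(s_k')|\ge e^{-C2^{-k}}|b_r(s_k)|.
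$$
Hence $\beta(\Lambda)\ge e^{-C}\beta(\Lambda_n)$. Also $\sigma(\Lambda)\le n\le C\sigma(\Lambda_n)$. Theorem \ref{sharp}(i) now gives (ii).

(iii) The $s_k$ below $r$ form an infinite increasing sequence, and those above $r$ form an infinite decreasing sequence. Let $n$ be large. On each side of $r$ where $\Lambda_n$ has an even number of elements, we remove the outermost one. Call the resulting set $\Lambda$. The removed points belong to a fixed set of two numbers, so $\beta=\beta(\Lambda)\le C\beta(\Lambda_n)$ and $\sigma(\Lambda)\ge\sigma(\Lambda_n)-2$. By Theorem \ref{sharp}(i), a positive multiple $p$ of $p^{H_*}$, formed for $\Lambda$, is an $\eps$-refinement with $\eps\le C\eps_r(\Lambda_n)$.

The integral representation of $x^s$ gives
$$
\sum_{s\in\Lambda}\gamma_s^{H_*}x^s=\frac1\pi\int_0^\infty\frac{x}{x+\tau}D(\tau)\frac{d\tau}\tau,\qquad D(\tau)\equiv\sum_{s\in\Lambda}\gamma_s^{H_*}\sin(\pi s)\,\tau^s.
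$$
We show that $D\ge0$. Let $s_*$ be the smallest element of $\Lambda$, and let $\xi\in(s_*,r)$ be the midpoint of the two smallest elements. For large $n$, there are only two possibilities for the pair $(s_*,\xi)$. The quotient $b_{s'}(r)/b_{s'}(s_*)$ is negative exactly when $s_*<s'<r$, and this happens for an even number of $s'\in\Lambda$. Since $|b_{s'}|\le1$ on $\Omega$, we obtain $\gamma_{s_*}^{H_*}\ge c\beta$.

We repeat the computation of (\ref{residue}) on the strip $\xi<\re z<1$, with $\varphi(z)=\sin(\pi z)\tau^z$. Only the residue at $s_*$ is lost. On the left boundary, $|b_s(\xi+iy)|\ge|\xi-s|\ge c$ for all $s\in\Lambda\cup\{r\}$. Hence, for $0<\tau\le1$,
$$
\left|D(\tau)-\gamma_{s_*}^{H_*}\sin(\pi s_*)\tau^{s_*}-\sin(\pi r)\tau^r\right|\le C^n\beta\,\tau^\xi.
$$
Write $\xi=(1-\lambda)s_*+\lambda r$ with $0<\lambda<1$. By Young's inequality,
$$
D(\tau)\ge c\,(\beta\tau^{s_*}+\tau^r)-C^n\beta\tau^\xi\ge\beta^{1-\lambda}\tau^\xi\,(c-C^n\beta^\lambda).
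$$
By (\ref{betan}), this is positive for large $n$. For $\tau\ge1$, the same argument applies with the two largest elements of $\Lambda$ and the strip $0<\re z<\xi$.

Therefore $\sum_s\gamma_s^{H_*}x^s$ is operator monotone and operator concave, and $p$ is operator convex. The function $f(x)=1-r+rx-p(x)$ is a positive multiple of this sum plus an affine function. By (\ref{scalar}), $f(x)\ge x^r$ and $f(1)=1$. Letting $x\to0$ and $x\to\infty$, we see that both coefficients of the affine part are nonnegative. So $f$ is a positive operator monotone function with $f(1)=1$. By \cite{KA}, such a function represents an operator mean, and every operator mean is jointly concave. The formula for $U_0^p$ follows from (\ref{identity}). Finally, $U_0$ is linear in $(A,B)$, so the lower bound in (\ref{enclosure}) is jointly concave too.

\hfill\qed

\begin{Rem}
Coefficients of both signs are needed for this accuracy. Suppose that $p=\sum_{s\in\Lambda}\lambda_sg_s$ is an $\eps$-refinement with all $\lambda_s\ge0$; the refinement in \cite{SC} has this form. Letting $x\to0$, $x\to\infty$ and $x\to1$ in (\ref{scalar}), we get
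$$
\sum\lambda_s(1-s)\le1-r,\qquad\sum\lambda_ss\le r,\qquad\sum\lambda_ss(1-s)\ge(1-\eps)r(1-r).
$$
Let $s_-<r<s_+$ be the neighbours of $r$ in $\Lambda\cup\{0,1\}$. For $s\in\Lambda$ we have $(s-s_-)(s-s_+)\ge0$, that is, $s(1-s)\le s_-s_+(1-s)+(1-s_-)(1-s_+)s$. Summing with the weights $\lambda_s$ gives
$$
\eps\ge\frac{(r-s_-)(s_+-r)}{r(1-r)}.
$$
For $r=1/3$ and $\Lambda=\Lambda_n$, the right hand side is $4^{-n}$. In this case $|r-s_k|=2^{-k}/3$ and $\sin\frac\pi2(r+s_k)\ge\sin\frac{7\pi}{24}>\frac\pi4$, so Theorem \ref{main} gives a factor of at most $16(2/3)^n2^{-n(n+1)/2}$. With $n=10$, nonnegative coefficients cannot go below $9\times10^{-7}$, while the explicit coefficients of Theorem \ref{main} give less than $10^{-17}$ from the same ten geometric means.
\end{Rem}

\end{document}
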